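\documentclass[12pt,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\mainmatter
\title{The Arity Cost of Collapsing Second-Order Horn and Extended Horn Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Arity Cost of Collapsing Horn and Extended Horn Logic}
\institute{}
\maketitle

\begin{abstract}
Feng and Zhao proved that, on finite structures, SO-HORN$^{r}$ collapses to its existential fragment and SO-EHORN$^{r}$ to its $\forall^*\exists^*$ fragment. We determine how much these collapses must raise the arity of the existentially quantified relations. For Horn sentences with $p$-ary universal and $a$-ary existential relations, where $p\le a$, the required arity is exactly $p+a$, whatever the number of alternations. The lower bound uses only unary and binary input relations. For extended Horn sentences with $a$-ary relations and $j$ existential blocks, the required arity is exactly $ja$. Here the lower bound uses a $ja$-ary input relation for SO-EHORN$^{r}$, and only unary and binary ones for SO-EHORN. It follows that the alternation hierarchy of extended Horn logic is strict at every fixed arity. For SO-EHORN, and for monadic SO-EHORN$^{r}$, it is strict over one fixed binary vocabulary.
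\end{abstract}

\section{Introduction}

Descriptive complexity measures a problem by the logical resources needed to define it. By Fagin's theorem \cite{fagin}, existential second-order logic defines the problems in NP. Gr\"adel \cite{graedel} restricted the first-order part to universally quantified Horn clauses and obtained SO-HORN, which captures PTIME on ordered structures. Feng and Zhao \cite{fz13,fz} studied two ways of relaxing this restriction. The revised logic SO-HORN$^{r}$ admits universally quantified atoms in the body of a clause. The extended logics SO-EHORN and SO-EHORN$^{r}$ impose the Horn condition on the existentially quantified relations only. They showed in \cite{fz} that SO-HORN$^{r}$ is equivalent to FO(LFP) and that SO-EHORN$^{r}$ captures co-NP on all finite structures.

Two collapse results accompany these characterizations. Every SO-HORN$^{r}$ sentence is equivalent to an existential one, and every SO-EHORN$^{r}$ sentence is equivalent to one with second-order prefix $\forall^*\exists^*$. Both proofs introduce relations of larger arity. The first follows Gr\"adel and increases the arity once for each universal quantifier, so $a$-ary relations under $m$ universal quantifiers may become $(m+1)a$-ary. The second passes through $\Pi^1_1$ and states no bound. We ask how far the two translations can be improved.

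The answers are different. In Horn logic, any prefix can be reduced to $\forall^*\exists^*$ with no change of arity. If the universal relations are $p$-ary and the existential ones $a$-ary, with $p\le a$, then the remaining universal block can be removed at arity $p+a$. We construct an SO-HORN sentence over unary and binary symbols for which arity $p+a-1$ is not enough, even if the new sentence may use revised atoms and first-order formulas in its clauses (Theorem~\ref{thm:horn}).

In extended Horn logic every alternation has a cost. A sentence with $a$-ary relations and $j$ existential blocks collapses at arity $ja$. We show that existential arity $ja$ is necessary, however large the new universal relations may be. For SO-EHORN$^{r}$ the example has a $ja$-ary input relation (Theorem~\ref{thm:ordered}). For SO-EHORN it is over a fixed binary vocabulary. The latter example also separates every level of monadic SO-EHORN$^{r}$ from the next (Theorem~\ref{thm:binary}).

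Arity hierarchies are known for $\Sigma^1_1$ over vocabularies of growing arity (Ajtai \cite{ajtai}), for DATALOG (Afrati and Cosmadakis \cite{ac}) and for fixed-point logics on graphs (Grohe \cite{grohe}). They provide queries that need large arity. Our problem calls for queries that need large arity after the collapse but have small arity before it. Matz, Schweikardt and Thomas \cite{mst} proved that the alternation hierarchy of full monadic second-order logic is infinite; our monadic separation concerns the extended Horn fragment and holds against universal relations of any arity.

Several of our tools are borrowed. The two upper bounds adapt arguments for quantified Boolean formulas, due to Bubeck and Kleine B\"uning \cite{bkb} in the Horn case, and to Fl\"ogel, Karpinski and Kleine B\"uning \cite{fkk} and Chen \cite{chen} in the extended case. The lower bounds use the parity gadgets of Cai, F\"urer and Immerman \cite{cfi}, whose use against bounded arity goes back to Hella \cite{hella}. They also use the unfolding of DATALOG derivations, as in \cite{ac}.

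Section 2 fixes the notation. Section 3 treats Horn logic and Section 4 extended Horn logic. Section 5 concludes.

\section{Preliminaries}

Structures are finite, nonempty and relational, and equality is available. We write $A$ for the domain of $\A$, $[n]$ for $\{1,\dots,n\}$ and $\F$ for the field with two elements. A vocabulary is \emph{binary} if all its symbols have arity at most two. For Ehrenfeucht--Fra\"\i ss\'e games see \cite{ef}.

\begin{definition}[\cite{graedel,fz}]
Consider a sentence $Q_1X_1\cdots Q_mX_m\forall\bar x\,\varphi$, where $\varphi$ is a conjunction of clauses
\[
\alpha_1\wedge\dots\wedge\alpha_l\wedge\beta_1\wedge\dots\wedge\beta_q\rightarrow H .
\]
Some of the quantified symbols are called \emph{Horn symbols}. Each $\alpha_s$ is an atom over a Horn symbol, each $\beta_t$ is a literal over any other symbol, and the head $H$ is an atom over a Horn symbol or $\bot$.
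\begin{itemize}
\item In SO-HORN, all of $X_1,\dots,X_m$ are Horn symbols.
\item In SO-EHORN, only the existentially quantified ones are.
\item In the revised logics SO-HORN$^{r}$ and SO-EHORN$^{r}$, an $\alpha_s$ may also have the form $\forall\bar y\,R\bar y\bar z$, with $R$ a Horn symbol.
\item SO-HORN$^{*r}$ further allows each $\beta_t$ to be a first-order formula over the input vocabulary.
\end{itemize}
\end{definition}

A sentence has \emph{type $(p,a)$} if its universal relation symbols have arity at most $p$ and its existential ones have arity at most $a$. We then say that it has \emph{existential arity} $a$. It has \emph{$j$ blocks} if its second-order prefix can be written as
\[
\forall\bar P_1\exists\bar R_1\cdots\forall\bar P_j\exists\bar R_j
\]
with possibly empty tuples. The strictly alternating prefixes of \cite{fz} accommodate tuples by means of vacuous quantifiers, which we omit.

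We allow an existential first-order formula without Horn symbols in a body. It abbreviates several clauses, obtained by moving its quantifiers to $\forall\bar x$ and using disjunctive normal form.

Fix a structure and an interpretation of the symbols that are not Horn symbols. A \emph{fact} is an expression $R\bar a$ with $R$ a Horn symbol and $\bar a$ a tuple of elements. Since $\forall\bar y\,R\bar y\bar z$ is a conjunction of facts, the instances of the clauses are propositional Horn clauses. Hence their models are closed under intersection. If there is a model, there is a least one, and it is found by applying the clauses in stages, starting from empty relations. If there is none, this process derives $\bot$.

\section{Arity of Horn Logic}

We first improve the translation in \cite[Proposition 1]{fz}. That proof considers one missing tuple in each universal relation. As for quantified Horn formulas \cite{bkb}, one missing tuple in the whole prefix is enough.

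\begin{proposition}\label{prop:horn}
Let $1\le p\le a$. Every SO-HORN$^{r}$ sentence $\Phi$ of type $(p,a)$ is equivalent to
\begin{description}
\item[1)] an SO-HORN$^{r}$ sentence of type $(p,a)$ with prefix $\forall^*\exists^*$, and
\item[2)] an existential SO-HORN$^{r}$ sentence of arity at most $p+a$.
\end{description}
The same holds for SO-HORN.
\end{proposition}

\begin{proof}
Let $P_1,\dots,P_m$ be the universal symbols, where we may assume $m\ge1$. Let $\bar R$ list the existential symbols, and let $\bar R_i^-$ be those quantified before $P_i$. To \emph{fill} a symbol is to interpret it by the full relation. Syntactically, we delete its occurrences from the bodies and delete the clauses that have it in the head.

Let $\varphi_0$ be the first-order part of $\Phi$ with all universal symbols filled. Let $\varphi_i$ be the first-order part with all but $P_i$ filled. Put
\[
\psi_i(P_i)=\exists\bar R\,\exists\bar S\,\bigl(\varphi_0(\bar R)\wedge\varphi_i(P_i,\bar R_i^-,\bar S)\bigr),
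\]
where $\bar S$ is a fresh copy of the existential symbols quantified after $P_i$. We claim that on every structure the following are equivalent:
\begin{description}
\item[(a)] $\Phi$ holds;
\item[(b)] $\psi_i(P_i)$ holds for all $i$ and all $P_i$;
\item[(c)] $\psi_i(P_i)$ holds for all $i$ and all $P_i$ that omit exactly one tuple.
\end{description}

Assume (a), and fix a winning strategy for the existential player. Consider the play in which all universal relations are full, and the play in which $P_i$ is as given and the others are full. They agree on $\bar R_i^-$, so together they witness $\psi_i(P_i)$. Thus (a) implies (b), which implies (c).

Assume (c). By a model we mean an interpretation of all quantified symbols that satisfies the first-order part of $\Phi$. Since $\varphi_0$ is satisfiable, there is a least model $M^0$ among those whose universal relations are full. Fix $i$ and a tuple $\bar h$, and take witnesses for $\psi_i$ when $P_i$ omits just $\bar h$. The witness $\bar R$ contains the corresponding relations of $M^0$. Intersect $M^0$ with the model given by the conjunct $\varphi_i$. The result is a model $M^{i,\bar h}$ such that
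\begin{itemize}
\item $P_i$ omits just $\bar h$, and the other universal relations are full;
\item every relation quantified before $P_i$ is as in $M^0$.
\end{itemize}
For arbitrary relations $P_1,\dots,P_m$, the intersection
\[
M^0\cap\bigcap_{i}\;\bigcap_{\bar h\notin P_i}M^{i,\bar h}
\]
is a model whose universal relations are exactly $P_1,\dots,P_m$. Each of its existential relations depends only on the $P_i$ quantified earlier. This is a winning strategy, so (a) holds.

Condition (b) gives 1), after the existential symbols of the $\psi_i$ are renamed apart. For 2) we express (c). In $\psi_i$, append new universally quantified variables $\bar h$, as many as the arity of $P_i$, to the arguments of $P_i$, $\bar R$ and $\bar S$. Quantify $P_i$ existentially and add the clauses
\[
z_l\ne h_l\rightarrow P_i\bar z\bar h\quad\text{(for each $l$)},\qquad P_i\bar h\bar h\rightarrow\bot .
\]
They force the section of $P_i$ at $\bar h$ to omit just $\bar h$. The new arities are at most $\max(2p,p+a)=p+a$. No revised atoms have been introduced. \qed
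\end{proof}

We now show that 2) is optimal. Fix $1\le p\le a$. In the structures below, the missing tuple of a $p$-ary relation determines part of a solution of a parity system. An $a$-ary recursion then searches for the rest.

For $n\ge a$, let $\Gamma_n$ be the graph whose vertices are the \emph{hubs} $h_1,\dots,h_p$ and the \emph{layers} $1,\dots,n$. Every hub is adjacent to every layer, and layers $t<t'$ are adjacent if $t'-t\le a$. Write $I(v)$ for the set of edges at $v$.

\begin{definition}
Let $\gamma$ map the vertices of $\Gamma_n$ to $\F$. The structure $\mathcal G_\gamma$ has the following elements. \emph{Over} a layer $t$ lie all functions $I(t)\to\F$. Over a hub $h_i$ lie all functions $I(h_i)\to\{0,1,*\}$, called \emph{cubes}. Elements over different vertices are distinct. A cube without stars is a \emph{point}. A cube \emph{contains} the points over its hub that agree with it outside its stars. The relations are:
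\begin{itemize}
\item $H_i$, $\rel{First}$, $\rel{Last}$: the elements over $h_i$, $1$ and $n$, respectively;
\item $\rel{Pt}$: the points; $\rel{Top}$: the cubes consisting of stars only;
\item $Uc'c$: the cube $c'$ is obtained from $c$ by replacing its first star, in the order of the layers, by $0$ or $1$;
\item $Cwc$: $w$ lies over a layer $t$, $c$ lies over a hub $h_i$, and $c$ has value $1+w(e)$ at $e=\{h_i,t\}$ and stars elsewhere;
\item $Eww'$: $w,w'$ lie over layers $t<t'\le t+a$ and agree on $\{t,t'\}$;
\item $Sww'$: as for $E$, with $t'=t+1$;
\item $\rel{Ok}$: the elements without stars whose values sum to $\gamma(v)$, where $v$ is the vertex over which they lie.
\end{itemize}
\end{definition}

Only $\rel{Ok}$ depends on $\gamma$. Let $\delta_v$ be the indicator function of the vertex $v$, and put $\A_n=\mathcal G_0$ and $\B_n=\mathcal G_{\delta_1}$. For a function $f$ from the edges of $\Gamma_n$ to $\F$, put $\partial f(v)=\sum_{e\in I(v)}f(e)$. Since every edge has two ends, $\sum_v\partial f(v)=0$.

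Let $\Phi_{p,a}$ be the SO-HORN sentence with prefix $\forall P\,\exists N\,\exists L\,\exists T$ and the clauses below. Here $P$ and $N$ are $p$-ary, $L$ is unary and $T$ is $a$-ary. The tuple $\bar x[i{:}c]$ is $\bar x$ with its $i$-th entry replaced by $c$, and there is one clause \eqref{c2} for each $i\in[p]$.
\begin{align}
&P\bar x\wedge\textstyle\bigwedge_{i}\rel{Pt}\,x_i\rightarrow N\bar x\label{c1}\\
&N\bar x[i{:}c]\wedge N\bar x[i{:}c']\wedge Ucx_i\wedge Uc'x_i\wedge c\ne c'\rightarrow N\bar x\label{c2}\\
&\rel{Ok}\,w\wedge\textstyle\bigwedge_i\bigl(H_iz_i\wedge\rel{Top}\,z_i\wedge H_ic_i\wedge Cwc_i\wedge N\bar z[i{:}c_i]\bigr)\rightarrow Lw\label{c3}\\
&\rel{First}\,w_1\wedge\textstyle\bigwedge_{l\le a}Lw_l\wedge\bigwedge_{l<a}Sw_lw_{l+1}\wedge\bigwedge_{l<l'\le a}Ew_lw_{l'}\rightarrow T\bar w\label{c4}\\
&T\bar w\wedge Lw'\wedge Sw_aw'\wedge\textstyle\bigwedge_{l\le a}Ew_lw'\rightarrow Tw_2\dots w_aw'\label{c5}\\
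&T\bar w\wedge\rel{Last}\,w_a\wedge\textstyle\bigwedge_i(H_ix_i\wedge\rel{Ok}\,x_i)\rightarrow P\bar x\label{c6}
\end{align}

\begin{lemma}\label{lem:sep}
$\A_n\not\models\Phi_{p,a}$ and $\B_n\models\Phi_{p,a}$.
\end{lemma}

\begin{proof}
Let $\bar x$ be a tuple of points with $x_i$ over $h_i$. Say that $\bar c$ \emph{covers} $\bar x$ if each $c_i$ is a cube containing $x_i$.

In $\A_n$, take for $\bar x$ the zero points, and let $P$ omit just $\bar x$. By induction on the number of stars, \eqref{c1} and \eqref{c2} force $N\bar c$ whenever each $c_i$ lies over $h_i$ and $\bar c$ does not cover $\bar x$. By \eqref{c3}, the zero function over every layer is in $L$. Clauses \eqref{c4} and \eqref{c5} then put the zero functions over the last $a$ layers into $T$. So \eqref{c6} forces $P\bar x$, which is false.

In $\B_n$, let $P$ be arbitrary, and let $N,L,T$ be the least relations satisfying \eqref{c1}--\eqref{c5}. Suppose that \eqref{c6} fails for $\bar w$ and $\bar x$. Then $\bar x\notin P$, and $x_i$ is a point in $\rel{Ok}$ over $h_i$. By induction on derivations, no tuple in $N$ covers $\bar x$. So by \eqref{c3}, every $w\in L$ over a layer $t$ is in $\rel{Ok}$ and agrees with $x_i$ on $\{h_i,t\}$ for every $i$.

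The derivation of $T\bar w$ gives a sequence of elements of $L$, one over each layer, such that those over adjacent layers agree on their common edge. Together with $\bar x$, they define a function $f$ on the edges with $\partial f=\delta_1$. This contradicts $\sum_v\partial f(v)=0$. \qed
\end{proof}

For a function $f$ on the edges, let $\theta_f$ be the permutation of the common domain of $\A_n$ and $\B_n$ that adds $f(e)$ to every value at $e$ other than $*$. It preserves the vertex over which an element lies, and all relations except possibly $\rel{Ok}$.

Say that $f$ has \emph{defect} $v$ if $\partial f=\delta_1+\delta_v$. For example, $f=0$ has defect $1$. Adding to $f$ the indicator function of a path from $v$ to $v'$ moves the defect from $v$ to $v'$. It changes $\theta_f$ only over the vertices of that path.

\begin{definition}
A relation $X$ on $\A_n$ and a relation $X'$ on $\B_n$ are \emph{matched} if
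\[
\bar w\in X\iff\theta_f(\bar w)\in X'
\]
whenever $f$ has defect $v$ and no entry of $\bar w$ lies over $v$.
\end{definition}

The two interpretations of each input symbol, including $\rel{Ok}$, are matched. Two truth values, regarded as relations of arity zero, are matched exactly when they are equal.

\begin{lemma}\label{lem:matched}
Let $k=p+a-1$ and $n\ge(k+1)2^{q+1}$. Expand $\A_n$ and $\B_n$ by matched relations. Then every first-order formula of quantifier rank at most $q$ with at most $k$ free variables defines matched relations on the two expansions.
\end{lemma}

\begin{proof}
First, $\Gamma_n$ stays connected when at most $k$ vertices are deleted. If a hub survives, it is adjacent to all surviving layers, and every other surviving hub is adjacent to one of these. If no hub survives, at most $a-1$ layers are deleted, so consecutive surviving layers are adjacent.

Let $\bar w$ have length at most $k$, let $Z$ be the set of vertices over which its entries lie, and let $f$ have its defect outside $Z$. We show that Duplicator wins the $q$-round game from $\bar w$ and $\theta_f(\bar w)$. Let $J_l(v)$ be the set of integers $t$ with $|t-v|<2^l$. With $l$ rounds left, she keeps a function $g$ whose defect is a layer $v$ such that
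\begin{itemize}
\item $J_l(v)\subseteq[n]$, and no chosen element lies over $J_l(v)$;
\item $\theta_g$ maps the chosen elements of $\A_n$ to their partners in $\B_n$.
\end{itemize}

The set $[n]$ contains $k+1$ disjoint intervals of the form $J_q(v)$, and one of them misses $Z$. By connectivity, the defect of $f$ can be moved to its centre along a path avoiding $Z$. This does not change the image of $\bar w$, so the invariant holds at the start.

Suppose $l\ge1$ and Spoiler chooses an element over a vertex $u$. The intervals $J_{l-1}(v-2^{l-1})$ and $J_{l-1}(v+2^{l-1})$ are disjoint subsets of $J_l(v)$, so one of them misses $u$. Duplicator moves the defect to its centre along consecutive layers. The path stays in $J_l(v)$, so the earlier choices are unaffected. She answers according to the new $\theta_g$ or its inverse.

At the end no chosen element lies over the defect. All relations are matched, so $\theta_g$ is a partial isomorphism on the chosen elements. \qed
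\end{proof}

\begin{theorem}\label{thm:horn}
Let $1\le p\le a$. The SO-HORN sentence $\Phi_{p,a}$ has type $(p,a)$, a single universal relation and a binary vocabulary. It is not equivalent to any existential SO-HORN$^{*r}$ sentence of arity less than $p+a$. Hence the bound $p+a$ in Proposition~\ref{prop:horn} is optimal, both for SO-HORN and for SO-HORN$^{r}$.
\end{theorem}

\begin{proof}
Let $\Psi$ be an existential SO-HORN$^{*r}$ sentence of arity at most $k=p+a-1$. Each stage of each of its relations is defined from the previous stage by a fixed first-order formula with at most $k$ free variables. A further first-order sentence says that some clause with head $\bot$ has a true body. Let $q$ bound the quantifier ranks of these formulas, and take $n$ as in Lemma~\ref{lem:matched}.

Empty relations are matched. By the lemma and induction, all stages on $\A_n$ and $\B_n$ are matched, and so are the final relations. A last application of the lemma shows that $\bot$ is derived in both structures or in neither. So $\Psi$ does not distinguish $\A_n$ from $\B_n$, while $\Phi_{p,a}$ does by Lemma~\ref{lem:sep}. \qed
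\end{proof}

\begin{remark}
The same induction can be applied to one stratum after another. Therefore neither $\Phi_{p,a}$ nor its negation is defined by a stratified DATALOG$^{r}$ program \cite{fz} whose derived relations all have arity less than $p+a$.
\end{remark}

\section{Arity of Extended Horn Logic}

In extended Horn logic the universal relations occur with both signs, so the intersection argument of Proposition~\ref{prop:horn} no longer applies to them. We use instead a small tree of moves for the universal player. Both the upper and the lower bounds will follow from it.

\begin{definition}
Let $\Psi=\forall\bar P_1\exists\bar R_1\cdots\forall\bar P_j\exists\bar R_j\forall\bar x\,\varphi$ be an SO-EHORN$^{r}$ sentence, and let $I$ be a nonempty finite set. An \emph{$I$-tree} over $\A$ assigns to each node $\nu\in I^{i-1}$, for $1\le i\le j$, an interpretation $\bar P_i^\nu$ of $\bar P_i$. A \emph{solution} assigns to each such node an interpretation $\bar R_i^\nu$ of $\bar R_i$, so that the relations along every branch satisfy $\forall\bar x\,\varphi$.
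\end{definition}

For a fixed tree, the requirements on a solution are Horn clauses in the facts $R^\nu\bar a$. An \emph{instance} is given by a branch, a clause of $\varphi$ and values for its free variables. If the tree has no solution, it has a \emph{refutation}. This is a sequence of instances with distinct heads, the last being $\bot$, in which all literals $\beta_t$ are true and every fact required by a body is the head of an earlier instance.

The next lemma is a form of the argument that places quantified extended Horn formulas with boundedly many alternations in co-NP \cite{fkk,chen}.

\begin{lemma}\label{lem:tree}
Let $\Psi$ have $j$ blocks, $s$ existential symbols and existential arity $a\ge1$. Let $|A|=n$.
\begin{description}
\item[1)] If $\A\models\Psi$, then for every $I$ every $I$-tree has a solution.
\item[2)] If $\A\not\models\Psi$ and $|I|>sn^a$, then some $I$-tree has no solution.
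\end{description}
In particular, if $\A\not\models\Psi$, some tree has a refutation of length $O(n^{ja})$, where the constant depends only on $\Psi$.
\end{lemma}

\begin{proof}
For 1), follow a winning strategy along every branch.

We prove 2) by induction on $j$. For the induction we allow further Horn symbols with fixed interpretations; the instances remain Horn clauses. The case $j=1$ is immediate. Let $j>1$, and fix $\bar P_1$ such that the remaining sentence is false for every $\bar R_1$. We choose subtrees $T_1,T_2,\dots$ for the remaining $j-1$ blocks.

Let $\mathcal D_t$ be the set of interpretations of $\bar R_1$ for which $T_1,\dots,T_t$ all have solutions. It is closed under intersection, because solutions can be intersected node by node. If $\mathcal D_t$ is nonempty, let $X_t$ be its least member. By induction there is a subtree $T_{t+1}$ that has no solution when $\bar R_1=X_t$. Then $X_t\notin\mathcal D_{t+1}\subseteq\mathcal D_t$. So either $\mathcal D_{t+1}$ is empty, or $X_{t+1}$ properly contains $X_t$.

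There are at most $sn^a$ facts over $\bar R_1$, so $\mathcal D_t$ is empty for some $t\le sn^a+1\le|I|$. Attach $T_1,\dots,T_t$ to a root labelled $\bar P_1$, and choose the other subtrees arbitrarily. The resulting tree has no solution.

Finally, if $|I|=sn^a+1$, the tree has $O(n^{(j-1)a})$ nodes with at most $sn^a$ facts each. The heads in a refutation are distinct, which gives the bound on its length. \qed
\end{proof}

\begin{proposition}\label{prop:ext}
Every SO-EHORN$^{r}$ sentence of type $(p,a)$ with $j$ blocks is equivalent to an SO-EHORN$^{r}$ sentence with prefix $\forall^*\exists^*$ and type $(p+(j-1)a,\;ja)$. The same holds for SO-EHORN.
\end{proposition}

\begin{proof}
Take $I=\{0,\dots,s\}\times A^a$. By Lemma~\ref{lem:tree}, the sentence holds if and only if every $I$-tree has a solution. We express this condition.

For each symbol $X$ in $\bar P_i$ or $\bar R_i$ and each $\bar c\in\{0,\dots,s\}^{i-1}$, introduce a symbol $X^{\bar c}$ with $(i-1)a$ additional arguments. Let $\bar u_1,\dots,\bar u_{j-1}$ be new $a$-tuples of universally quantified variables. For each $(c_1,\dots,c_{j-1})$, take a copy of $\varphi$ in which every atom $X\bar z$, with $X$ in $\bar P_i$ or $\bar R_i$, is replaced by
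\[
X^{c_1\dots c_{i-1}}\,\bar z\,\bar u_1\dots\bar u_{i-1}.
\]
Conjoin these copies. Quantify the new $P$-symbols universally, and then the new $R$-symbols existentially. \qed
\end{proof}

For the lower bounds we show that $j$ blocks can run $j$ nested loops. A structure \emph{has a chain} if its binary relation $\rel{succ}$ is the successor relation of a linear order on a nonempty unary relation $D$, and its unary relations $\rel{Min}$ and $\rel{Max}$ are the singletons of the two ends. Quantifier-free formulas $\mathrm{first}(\bar x)$, $\mathrm{last}(\bar x)$ and $\mathrm{next}(\bar x,\bar y)$ then define the ends and the successor relation of the lexicographic order on $D^a$.

\begin{lemma}\label{lem:loop}
Let $a\ge1$ and $j\ge2$. Let $\eta_0,\eta_1$ be existential first-order formulas with $ja$ free variables. There is an SO-EHORN sentence $\Phi$ of type $(a,a)$ with $j$ blocks such that, on structures with a chain, $\Phi$ is false if and only if there is a function $b:D^{ja}\to\F$ with
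\[
\eta_{b(\bar d)}(\bar d)\ \text{ for all }\bar d\in D^{ja}\qquad\text{and}\qquad\sum_{\bar d}b(\bar d)=0 .
\]
\end{lemma}

\begin{proof}
For $\bar d_1,\dots,\bar d_j\in D^a$, define subsets of $\F$ by
\begin{align*}
\val(\bar d_1,\dots,\bar d_j)&=\{b\mid\eta_b(\bar d_1,\dots,\bar d_j)\},\\
\val(\bar d_1,\dots,\bar d_{i-1})&=\sum_{\bar d\in D^a}\val(\bar d_1,\dots,\bar d_{i-1},\bar d),
\end{align*}
where a sum of sets consists of all sums with one term from each set. The condition in the lemma says that $0\in\val()$.

All relations quantified in $\Phi$ are $a$-ary. With $\bar V_i=V_i^0V_i^1$ and $\bar Y_i=Y_i^0Y_i^1$, the prefix is
\[
\exists\bar V_1\bar Y_1\;\forall P_1\;\exists L_1\bar V_2\bar Y_2\;\cdots\;\forall P_{j-1}\;\exists L_{j-1}\bar V_j\bar Y_j .
\]
Write $\mathrm{sel}_i(\bar x)$ for $L_i\bar x\wedge P_i\bar x$. The clauses are the following, for all $b,c\in\F$ and all $i$ for which the symbols exist:
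\begin{align}
&\mathrm{first}(\bar x)\rightarrow L_i\bar x,\qquad L_i\bar x\wedge\neg P_i\bar x\wedge\mathrm{next}(\bar x,\bar y)\rightarrow L_i\bar y\label{d1}\\
&\mathrm{first}(\bar x)\wedge V_i^b\bar x\rightarrow Y_i^b\bar x,\qquad Y_i^b\bar x\wedge\mathrm{next}(\bar x,\bar y)\wedge V_i^c\bar y\rightarrow Y_i^{b+c}\bar y\label{d2}\\
&\mathrm{sel}_i(\bar x)\wedge Y_{i+1}^b\bar z\wedge\mathrm{last}(\bar z)\rightarrow V_i^b\bar x\label{d3}\\
&\textstyle\bigwedge_{i<j}\mathrm{sel}_i(\bar x_i)\wedge\bar x_j\in D^a\wedge\eta_b(\bar x_1,\dots,\bar x_j)\rightarrow V_j^b\bar x_j\label{d4}\\
&Y_1^0\bar z\wedge\mathrm{last}(\bar z)\rightarrow\bot\label{d5}
\end{align}

Suppose $0\notin\val()$. The existential player takes for $L_i$ the tuples of $D^a$ that have no earlier tuple in $P_i$. Then $\mathrm{sel}_i$ holds exactly of the first tuple $\bar d_i$ of $P_i\cap D^a$, if there is one. If one of $\bar d_1,\dots,\bar d_{i-1}$ does not exist, she leaves $\bar V_i$ and $\bar Y_i$ empty. Otherwise she sets, for $\bar x\in D^a$,
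\[
V_i^b\bar x\iff b\in\val(\bar d_1,\dots,\bar d_{i-1},\bar x),\qquad
Y_i^b\bar x\iff b\in\sum_{\bar y\le\bar x}\val(\bar d_1,\dots,\bar d_{i-1},\bar y).
\]
Each choice depends only on earlier moves. Clauses \eqref{d1}, \eqref{d2} and \eqref{d4} hold by definition. If the body of \eqref{d3} holds, then $\bar d_1,\dots,\bar d_i$ exist, $\bar x=\bar d_i$ and $b\in\val(\bar d_1,\dots,\bar d_i)$, so its head holds. Clause \eqref{d5} holds since $0\notin\val()$. Thus $\Phi$ is true.

Conversely, fix a winning strategy for the existential player. We claim that after the moves $P_1=\{\bar d_1\},\dots,P_{i-1}=\{\bar d_{i-1}\}$, with $\bar d_l\in D^a$, she has put $\bar x$ into $V_i^b$ whenever $b\in\val(\bar d_1,\dots,\bar d_{i-1},\bar x)$. By \eqref{d2}, it then follows that the last tuple is in $Y_i^b$ whenever $b\in\val(\bar d_1,\dots,\bar d_{i-1})$.

We prove the claim by downward induction on $i$. Note that \eqref{d1} forces $\mathrm{sel}_l(\bar d_l)$. For $i=j$ the claim follows from \eqref{d4}. For $i<j$, continue the play with $P_i=\{\bar x\}$. The induction hypothesis and \eqref{d3} force $V_i^b\bar x$, and $V_i^b$ was chosen before this move. The case $i=1$ and clause \eqref{d5} give $0\notin\val()$. \qed
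\end{proof}

The first application rests on a simple count of the input tuples that a refutation reads. To treat $\Pi^1_1$ as well, we use a bound of Ajtai \cite{ajtai}, sharpened by H\aa stad \cite{hastad}: for every $\varepsilon>0$, a family of circuits of constant depth and polynomial size agrees with parity on at most a fraction $\frac12+2^{-N^{1-\varepsilon}}$ of the inputs of length $N$, for all large $N$.

\begin{theorem}\label{thm:ordered}
Let $a\ge1$, $j\ge2$ and $K=ja$. Over the chain symbols and one $K$-ary symbol, there is an SO-EHORN sentence of type $(a,a)$ with $j$ blocks that is not equivalent, even on ordered structures, to
\begin{description}
\item[1)] any SO-EHORN$^{r}$ sentence with $j'$ blocks and existential arity $a'\ge1$ such that $j'a'<K$, whatever the arity of its universal relations, or
\item[2)] any $\Pi^1_1$ sentence whose quantified relations have arity less than $K$.
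\end{description}
\end{theorem}

\begin{proof}
Let $E$ be the $K$-ary symbol. Apply Lemma~\ref{lem:loop} with $\eta_0=\neg E\bar x$ and $\eta_1=E\bar x$. Consider structures with domain $D=[n]$ in the natural order. On them, the resulting sentence $\Phi$ is false exactly when $|E|$ is even.

1) Suppose that such a sentence $\Psi$ is equivalent to $\Phi$. Then $\Psi$ is false when $E=\emptyset$, so some tree has a refutation of length $O(n^{K-1})$. Revised atoms involve only Horn symbols, so each instance mentions a bounded number of $E$-tuples. For large $n$, some $K$-tuple is not mentioned at all. Add it to $E$. The same tree has the same refutation, so $\Psi$ is still false by Lemma~\ref{lem:tree}. But now $|E|$ is odd.

2) This is Ajtai's argument. Regard $E$ as a string of $N=n^K$ bits. If $\neg\Phi$ had a $\Sigma^1_1$ definition of arity less than $K$, the even strings would be a union of $2^{O(n^{K-1})}$ sets, one for each interpretation of the quantified relations. Each of these sets is accepted by a circuit of constant depth and polynomial size. If such a circuit accepts a fraction $\delta$ of all strings, its negation agrees with parity on a fraction $\frac12+\delta$. With $\varepsilon=1/(2K)$ we get $\delta\le2^{-n^{K-1/2}}$. So the union has density $o(1)$, whereas half of all strings are even. \qed
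\end{proof}

Over a binary vocabulary a refutation may well read the whole input. It still cannot examine all $K$-tuples of elements together, and we hide a contradiction in one that it misses. Let $\sigma$ consist of the chain symbols and two binary symbols $F$ and $E$.

\begin{theorem}\label{thm:binary}
Let $a\ge1$, $j\ge2$ and $K=ja$. Over $\sigma$ there is an SO-EHORN sentence of type $(a,a)$ with $j$ blocks that is not equivalent to
\begin{description}
\item[1)] any SO-EHORN sentence with $j'$ blocks and existential arity $a'\ge1$ such that $j'a'<K$, or
\item[2)] any SO-EHORN$^{r}$ sentence with fewer than $K$ blocks whose existential relations are monadic.
\end{description}
In both cases the universal relations may have any arity.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:loop} with $\eta_1$ false and
\[
\eta_0(x_1,\dots,x_K)=\exists y_1\cdots\exists y_K\Bigl(\bigwedge_l Fx_ly_l\wedge\bigwedge_{l,l'}Ey_ly_{l'}\Bigr).
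\]
On structures with a chain, the resulting sentence $\Phi$ is false exactly when $\eta_0$ holds of every tuple in $D^K$.

Let $\A$ consist of the chain $D=[n]$ and further elements $v_1,\dots,v_n$, called \emph{vertices}. Put $F=\{(i,v_i)\mid i\in[n]\}$, and let $E$ contain all pairs of vertices, including loops. Then $\A\not\models\Phi$. Suppose that $\Psi$ is as in 1) or 2) and is equivalent to $\Phi$. By Lemma~\ref{lem:tree}, some tree over $\A$ has a refutation of length $O(n^{K-1})$.

The \emph{support} of an instance is the set of values of the free variables of its clause. Supports have bounded size, so together they contain only $O(n^{K-1})$ sets of $K$ vertices. For large $n$, we can therefore choose $Z\subseteq[n]$ with $|Z|=K$ such that no support contains $\{v_i\mid i\in Z\}$.

Choose $\gamma:Z\to\F$ with $\sum_{i\in Z}\gamma(i)=1$. We obtain $\B$ from $\A$ by replacing each $v_i$ with $i\in Z$ by the pairs $(i,w)$, where
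\[
w:Z\setminus\{i\}\to\F\qquad\text{and}\qquad\sum_{i'\in Z\setminus\{i\}}w(i')=\gamma(i).
\]
Let $\pi:B\to A$ send $(i,w)$ to $v_i$ and fix all other elements. All relations of $\B$ except $E$ are the preimages under $\pi$ of those of $\A$. The relation $E$ holds between two vertices of $\B$ with the following exceptions:
\begin{itemize}
\item it fails between $(i,w)$ and $(i,w')$ if $w\ne w'$;
\item it fails between $(i,w)$ and $(i',w')$, for $i\ne i'$, if $w(i')\ne w'(i)$.
\end{itemize}
Suppose there were pairwise $E$-related elements $(i,w_i)$, one for each $i\in Z$. In the sum of all values $w_i(i')$ the terms would cancel in pairs, giving $\sum_i\gamma(i)=0$. So $\eta_0$ fails on a tuple listing $Z$, and $\B\models\Phi$.

Call $X\subseteq B$ \emph{good} if $\pi$ restricts to an isomorphism from $X$ onto $\pi(X)$. The empty set and all singletons are good. We need the following extension property:
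\begin{quote}
If $X$ is good, $Y$ is a support and $\pi(X)\subseteq Y$, then $X$ extends to a good set with image $Y$.
\end{quote}
To see this, pick $i_0\in Z$ with $v_{i_0}\notin Y$, and add preimages one at a time. The only choice arises for $v_i$ with $i\in Z$. The elements chosen so far prescribe some values $w(i')$, but they do not prescribe $w(i_0)$. We use this value to obtain the sum $\gamma(i)$.

Now form a tree over $\B$ with the same nodes, replacing each $\bar P_i^\nu$ by its preimage under $\pi$. Since $\B\models\Psi$, this tree has a solution. We show by induction along the refutation that, if $R^\nu\bar a$ is the head of an instance, then the solution contains $R^\nu\bar b$ for every tuple $\bar b$ whose entries form a good set and satisfy $\pi(\bar b)=\bar a$.

Extend the entries of $\bar b$ to a good set whose image is the support of the instance. This lifts the instance to $\B$, on the same branch. Its literals $\beta_t$ remain true, because $\pi$ is an isomorphism on the good set and the universal relations are preimages. Its ordinary body atoms are true by the induction hypothesis. In case 2), a revised atom that is not an ordinary atom has the form $\forall y\,R'y$. All facts of the relevant copy of $R'$ over $A$ occur earlier in the refutation, and singletons are good. So this copy is full in the solution over $\B$, and the revised atom is true. Hence the head $R^\nu\bar b$ holds.

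The same argument, starting from the empty set, lifts the last instance of the refutation. Its body is true and its head is $\bot$, a contradiction. \qed
\end{proof}

Taking $j'=1$ in Theorems~\ref{thm:ordered} and~\ref{thm:binary} shows that the existential arity $ja$ in Proposition~\ref{prop:ext} is optimal. Taking $j'=j-1$ and $a'=a$ gives the following corollary.

\begin{corollary}
Let $a\ge1$ and $j\ge2$. Among sentences of type $(a,a)$, those with $j$ blocks are strictly more expressive than those with $j-1$ blocks in each of the following settings:
\begin{itemize}
\item SO-EHORN over the fixed binary vocabulary $\sigma$;
\item SO-EHORN$^{r}$ over $\sigma$, when $a=1$;
\item SO-EHORN$^{r}$ over the chain symbols and one $ja$-ary symbol.
\end{itemize}
\end{corollary}

\section{Conclusion}

We have determined the existential arity needed in the two collapses of \cite{fz}. For sentences with $a$-ary relations, Horn logic collapses to $\forall^*\exists^*$ at arity $a$ and to $\exists^*$ at arity exactly $2a$. Extended Horn logic with $j$ blocks collapses to $\forall^*\exists^*$ at arity exactly $ja$. So at a fixed arity, alternation beyond $\forall^*\exists^*$ adds nothing to Horn logic, while each block adds to extended Horn logic.

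One restriction remains. Against SO-EHORN$^{r}$ sentences with non-monadic existential relations, and against $\Pi^1_1$, our lower bound uses an input relation of arity $ja$. We do not know whether a binary vocabulary suffices there. For $\Pi^1_1$ and $ja\ge3$, this would give an NP property of binary structures with no $\Sigma^1_1$ definition using only binary relations, a problem that to our knowledge is still open (see \cite{fagin93}).

\end{document}
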